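# The Communication Cost of Multi-agent Distributed Interpretation with Evidence Drawn from the Model

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Communication Cost of Distributed Interpretation

## Abstract

Agents in a multiply sectioned Bayesian network regain global consistency by passing belief on their interfaces. In general, an interface with $N$ configurations calls for a table of $N$ numbers. We ask how much communication is needed when any interactive protocol is allowed. Evidence is drawn from the model, a small average error is tolerated, and local computation is not charged.

For a fixed number $n$ of agents, we determine this cost up to a logarithmic factor, for every way of sharing variables among them and in the worst case over models. The answer is a quantity $D$, the *cut density*, defined by the minimum cuts between agents. For a hypertree whose largest interface has size $N$, it satisfies $N^{1/2}\le D\le N^{1-1/n}$.

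New operations draw a joint posterior sample with average error $\varepsilon$ using $n^{O(n)}\varepsilon^{-2}D\log(D/\varepsilon)$ bits. Conversely, some model requires $\Omega_n(D)$ bits for a single binary query. This model is a multiply sectioned Bayesian network when a hypertree exists, and a Markov network otherwise. On a hypertree, one inward and one outward pass can require $\Omega(N)$ bits, however the messages are encoded.

## 1 Introduction

In the multi-agent framework of Xiang [23], each agent holds one subnet of a multiply sectioned Bayesian network (MSBN) and gathers its own evidence. The agents form a hypertree. They regain global consistency by the operation **CommunicateBelief**, which passes belief over every interface, first inward and then outward. Xiang takes the time of each passing as given and finds the best order. Xiang and Lesser [25] later derived the hypertree from a few basic commitments, one of which is that agents exchange beliefs on shared variables.

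No ordering makes the messages smaller. Unless the subnets have special structure, belief on an interface with $N$ configurations is a table of $N$ numbers, and $N$ is exponential in the number of shared variables. A more basic question therefore lies behind the scheduling problem. How much must the agents communicate if neither the content of the messages, nor their order, nor the tree is prescribed?

This paper answers the question, up to a logarithmic factor, for any fixed number $n$ of agents. We assume that the evidence is generated by the model, and we average the error over the evidence. We count only bits sent, and we take the worst model compatible with a given sharing of variables. The cost is then an explicit function $D$ of the minimum cuts between agents. For a hypertree with all interfaces of size $N$, it is $N^{1-1/n}$.

Two conclusions follow in this setting. Passing full interface tables is polynomially more expensive than necessary. The restriction to a tree, however, costs almost nothing: even when variables are shared in cycles, a protocol on a suitable tree is optimal up to the logarithmic factor.

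The closest earlier results concern sets drawn independently from one universe of size $N$. Testing disjointness costs about $\sqrt N$ bits for two parties [3, 5] and about $N^{1-1/n}$ bits for $n$ parties [6]; see [18] for computing the intersection. These problems correspond to one variable shared by everybody and to zero-one tables. We treat posterior inference with arbitrary tables, many interfaces of unequal sizes, and arbitrary patterns of sharing.

Section 2 defines systems and protocols. Section 3 defines the cut density and states the main theorem.

Section 4 shows that some group of agents can always predict one of its interfaces fairly well. Section 5 turns this fact into communication operations, and Section 6 proves their accuracy and cost.

Section 7 constructs a prior under which the subdomains are strongly dependent. Section 8 derives the lower bound from it.

Section 9 shows that the saving disappears if interaction is limited to one inward and one outward pass, or if accuracy is demanded on all evidence. Section 10 discusses related work and the limits of the result. Logarithms are to base 2.

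## 2 Multi-agent Systems and Communication

### 2.1 Organizations and models

**Definition 1 (Organization and model)** *An **organization** consists of $n\ge2$ agents and a finite set $V=V_1\cup\dots\cup V_n$ of variables. Agent $i$ **holds** $V_i$, and variable $v$ has $d_v\ge2$ values. The graph that joins agents holding a common variable is connected.*

*A **model** for the organization is a probability distribution*
$$P(x,e)=\prod_{i=1}^n\phi_i(x_{V_i},e_i),\qquad \phi_i\ge0,$$
*where $x$ is a configuration of $V$, and $e_i$, the **evidence** of agent $i$, ranges over a finite set.*

A *hypertree* is a tree on the agents in which the holders of each variable form a subtree. An MSBN with designated observed variables is a model. Here $\phi_i$ is the product of the probability tables assigned to agent $i$ and the indicator that $e_i$ records its observations.

We use the *junction tree formula* [15]. If a distribution is a product of functions on the clusters of a junction tree, then it equals the product of its cluster marginals divided by the product of its sepset marginals, with $0/0=0$.

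By this formula and the chain rule, every model for an organization with a hypertree can be written as an MSBN. Root the hypertree, and generate each variable in the highest subnet that holds it, given the earlier variables of that subnet.

### 2.2 Protocols

The pair $(x,e)$ is drawn from $P$, and agent $i$ sees $e_i$. A *protocol* is any randomized interactive procedure for the agents. It may be prepared from the model before the evidence arrives. Its *cost* is the largest total number of bits that it can send. We write $\mathrm{TV}$ for total variation distance.

**Definition 2 (Sampling protocol)** *In a **sampling protocol**, each agent $i$ ends with a configuration of $V_i$. These configurations agree on shared variables, and so form a configuration $y$ of $V$. The **error** of the protocol is*
$$\sum_e P(e)\,\mathrm{TV}\big(\text{law of } y \text{ given } e,\ P(\cdot\mid e)\big).$$

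Sampling restores global consistency. Let the agents run the protocol $r$ times and adopt the empirical distributions of their outputs as beliefs. These beliefs are marginals of one joint distribution, so they agree exactly. If the protocol has error $\varepsilon$, then for any event $A$ the resulting belief differs from $P(A\mid e)$ by at most $\varepsilon+1/(2\sqrt r)$ in expectation. The queries need not be known at the time of communication.

### 2.3 Cut trees

For a set $U$ of agents, let $\partial U$ be the set of variables held both inside and outside $U$. Put
$$N(U)=\prod_{v\in\partial U}d_v,\qquad \Lambda(i,j)=\min_{U:\ i\in U,\ j\notin U}N(U),\qquad N=\max_{i\ne j}\Lambda(i,j).$$

**Definition 3 (Cut tree)** *For a link $l$ of a tree on the agents, let $U_l$ be the set of agents on one side of $l$. Put $S_l=\partial U_l$ and $N_l=N(U_l)$. The tree is a **cut tree** if $N_l=\Lambda(i,j)$ for every link $l=ij$.*

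The theorem of Gomory and Hu [8] holds for every symmetric submodular function [7]: there is a tree in which each link induces a minimum cut between its ends. Since $\log N(U)$ is such a function, every organization has a cut tree.

In a cut tree, $\Lambda(i,j)$ is the least $N_l$ on the path from $i$ to $j$. Indeed, each link of the path gives a cut between $i$ and $j$, and each cut between them separates the ends of some link of the path.

A hypertree is a cut tree. For its link $l=ij$ we have $S_l=V_i\cap V_j$, and this set lies in $\partial U$ whenever $U$ separates $i$ from $j$. In this case $N$ is the size of the largest interface.

## 3 The Cost of Regaining Global Consistency

**Definition 4 (Cut density)** *For a set $C$ of at least two agents, let $W(C)$ be the maximum of $\prod_{ij}\Lambda(i,j)$ over all trees with node set $C$, the product being over the links of the tree. The **cut density** of the organization is*
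$$D=\max_{|C|\ge2}W(C)^{1/|C|}.$$

Taking $C$ to be a pair gives $D\ge N^{1/2}$. Since $W(C)\le N^{|C|-1}$, we also have $D\le N^{1-1/n}$.

**Example 5** For a hypertree with all interfaces of size $N$, we have $D=N^{1-1/n}$.

For a chain of three agents with interface sizes $N_1\ge N_2$, we have $D=\max\{N_1^{1/2},(N_1N_2)^{1/3}\}$. The smaller interface matters only when it exceeds the square root of the larger.

In a ring of $n\ge3$ agents where each two neighbours share a separate variable with $d$ values, no hypertree exists. Every $\Lambda(i,j)$ equals $d^2$, and $D=d^{2-2/n}$.

**Theorem 6 (Communication cost)** *There are an absolute constant $c$ and, for each $n\ge2$, a constant $\gamma_n>0$ such that the following hold for every organization of $n$ agents.*

1. *For every model, every cut tree and every $0<\varepsilon\le1/2$, there is a sampling protocol with error at most $\varepsilon$ and cost at most*
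$$n^{cn}\,\varepsilon^{-2}\,D\log(D/\varepsilon).$$
*It uses only the links of the tree, private randomness, and $O(n^2)$ rounds.*

2. *There is a model for which every sampling protocol with error at most $1/10$ costs at least $\gamma_nD-1$. In this model there is a bit $\theta$, determined by the variables of any one agent, such that the same cost is needed for a given agent to output $\hat p\in[0,1]$ with $\mathbb E|\hat p-P(\theta=1\mid e)|\le1/10$. Both bounds hold even if every message is broadcast and randomness is shared.*

Both parts use the following description of $W(C)$. Fix a cut tree, and let $L$ be its set of links.

**Lemma 7 (Sections)** *For each $C$ with $|C|\ge2$ there is a set $F(C)\subseteq L$ with these properties.*

1. *Removing $F(C)$ leaves exactly one member of $C$ in each component. The component $K_i$ that contains $i\in C$ is called the **section** of $i$.*
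2. *If $l\in F(C)$ joins $K_i$ to $K_j$, then $N_l=\Lambda(i,j)$.*
3. *$\prod_{l\in F(C)}N_l=W(C)$.*

Proof:

A set with property 1 is obtained by repeatedly removing a link between two members of $C$ that are still connected. Among such sets, choose $F(C)$ with the least product of the $N_l$.

Let $l\in F(C)$ join $K_i$ to $K_j$, and let $l'$ be another link on the path from $i$ to $j$, say inside $K_i$. Removing $l'$ and restoring $l$ transfers to $K_j$ a part of $K_i$ that does not contain $i$. Property 1 is kept, so $N_l\le N_{l'}$. Thus $N_l$ is least on the path, which is property 2.

The sections now define a tree on $C$ whose product of $\Lambda$-values is $\prod_{l\in F(C)}N_l$. For any $i,j\in C$, we have $\Lambda(i,j)\le N_l$ for each link $l$ on the path between them in this tree. This is the cycle criterion for a maximum spanning tree, and property 3 follows. □

## 4 Local Belief as a Guide to Global Belief

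### 4.1 Tables on a cut tree

A *state* $s_l$ of a link $l$ is a configuration of $S_l$. Write $s=(s_l)_{l\in L}$. For a set $K$ of agents, let $s_{[K]}$ denote the states of the links with exactly one end in $K$.

Suppose each agent has a nonnegative table $f_i(s_{[i]})$. Put
$$f(s)=\prod_i f_i(s_{[i]}),\qquad Z(f)=\sum_s f(s),\qquad \pi_f(s)=f(s)/Z(f).$$
We call $Z(f)$ the *total*. For a connected set $K$ of agents, let $f_K(s_{[K]})$ be the product of the tables in $K$, summed over the states of the links inside $K$. Let $|f_K|$ be the sum of its entries. For $F\subseteq L$ and $Z(f)>0$, define
$$\Gamma_F(f)=\frac{\prod_K|f_K|}{Z(f)},$$
where $K$ ranges over the components left by removing $F$. Multiplying a table by a positive constant changes neither $\pi_f$ nor $\Gamma_F(f)$.

**Lemma 8 (Local tables)** *For every model there are tables $g_i^e$, where $g_i^e$ depends on $e$ only through $e_i$, with these properties.*

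1. *$g^e(s)=P(s,e)$.*
2. *If $P(s,e)>0$ and each agent $i$ knows $s_{[i]}$ and $e_i$, the agents can sample from $P(x\mid s,e)$ without communication.*
3. *For every $F\subseteq L$, $\ \mathbb E_e\,\Gamma_F(g^e)\le\prod_{l\in F}N_l$.*

Proof:

Let $B_i$ be the union of $V_i$ and the sets $S_l$ of the links at $i$. A variable lies in $B_i$, or in $S_l$, exactly when $i$, or $l$, belongs to the smallest subtree containing its holders. Hence the $B_i$ form a junction tree with sepsets $S_l$.

Root the tree, and let $\mathrm{up}(i)$ be the link from $i$ to its parent. The junction tree formula gives
$$P(x,e)=\prod_iP(x_{B_i},e_i\mid s_{\mathrm{up}(i)}).$$
There is no conditioning at the root, and probabilities conditioned on null events are taken to be zero. Define
$$g_i^e(s_{[i]})=P(s_{[i]},e_i\mid s_{\mathrm{up}(i)}).$$

A variable outside all the $S_l$ is private to one agent. Summing out the private variables gives property 1 when the states in $s$ agree on common variables. If they disagree, two links at one agent disagree, and both sides are zero. For property 2, each agent draws its private variables given $s_{[i]}$ and $e_i$.

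Let $K$ be a component with highest agent $i$. Summing its tables from the bottom upward shows that $\sum_{e_K}|g_K^e|\le N_{\mathrm{up}(i)}$, or at most 1 if $i$ is the root. Each link of $F$ lies directly above exactly one component. Since $Z(g^e)=P(e)$,
$$\mathbb E_e\,\Gamma_F(g^e)\le\sum_e\prod_K|g_K^e|=\prod_K\sum_{e_K}|g_K^e|\le\prod_{l\in F}N_l.\qquad\square$$

### 4.2 Some section is well informed

A section can form a belief on a link leaving it by using its own tables alone. This belief may greatly underestimate the probability of a state drawn from $\pi_f$. The next lemma limits how far all sections can do so at once.

**Lemma 9 (Best section)** *Let $Z(f)>0$, $\pi=\pi_f$ and $|C|=k\ge2$. For each $i\in C$, let $\alpha_i=f_{K_i}/|f_{K_i}|$, and let $l_i$ be a link with exactly one end in $K_i$. Denoting marginals by the same letters, put*
$$\rho_i(s)=\pi(s_{l_i})/\alpha_i(s_{l_i}).$$
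*Then*
$$\mathbb E_{s\sim\pi}\min_{i\in C}\rho_i(s)\le\Gamma_{F(C)}(f)^{1/k}.$$

Proof:

Write $F=F(C)$ and $\Gamma=\Gamma_F(f)$, and let $s_F$ be the states of the links in $F$. We consider only $s$ with $\pi(s)>0$. By the definition of $\Gamma$,
$$\pi(s_F)=\Gamma\prod_i\alpha_i(s_{[K_i]}).$$
By the junction tree formula on the tree of sections,
$$\prod_i\pi(s_{[K_i]})=\pi(s_F)\prod_{l\in F}\pi(s_l)\le\pi(s_F).$$

Put $\xi_i=\alpha_i(s_{[K_i]}\mid s_{l_i})/\pi(s_{[K_i]}\mid s_{l_i})$. This is a likelihood ratio, so $\mathbb E_\pi\xi_i\le1$. The two displays give
$$\prod_i\rho_i=\prod_i\xi_i\,\frac{\pi(s_{[K_i]})}{\alpha_i(s_{[K_i]})}\le\Gamma\prod_i\xi_i.$$
By the inequality of arithmetic and geometric means, $\min_i\rho_i\le\Gamma^{1/k}\cdot\frac1k\sum_i\xi_i$. Taking expectations completes the proof. □

Lemmas 7 and 8 and Jensen's inequality show that the bound is at most $D$ on average:
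$$\mathbb E_e\,\Gamma_{F(C)}(g^e)^{1/|C|}\le W(C)^{1/|C|}\le D.\tag{1}$$

## 5 Operations for Sampling the Posterior

Lemma 9 suggests replacing the states of a link by about $D$ states sampled from the belief of a section. Messages on that link then become short, and the process can be repeated. The obstacle is that the right section depends on the sample $s$, which nobody knows yet. We therefore try a random order of links, obtain a sample, and check afterwards whether the order suited that sample.

Several known devices are used. Messages on sampled states occur in particle belief propagation [10]. Repeating a run with one sample held fixed is the device of conditional sequential Monte Carlo [2]. Crediting each outcome to one of several ways of producing it is due to Karp and Luby [12]. The last step is importance resampling [20].

### 5.1 Thinning one link

Fix positive integers $T$ and $m$. Let $J\ne L$ be the set of links already *thinned*, initially empty. Let $C(J)$ be the set of ends of the other links. For each $i\in C(J)$, fix in advance an unthinned link $l(J,i)$ at $i$.

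Both ends of an unthinned link belong to $C(J)$, so the link belongs to $F(C(J))$. Hence *every link inside a section of $C(J)$ has been thinned*.

**Operation 10 (ThinLink)** *Let $i\in C(J)$, let $K_i$ be its section, and let $l=l(J,i)$. A call of **ThinLink** at $i$ acts on the current tables $f$ as follows.*

1. *Sum-product messages are passed within $K_i$ towards $i$, with entries only for the states listed on each link. Agent $i$ obtains the marginal $\alpha$ of $f_{K_i}/|f_{K_i}|$ on $l$. If $|f_{K_i}|=0$, it takes $\alpha$ to be uniform.*
2. *For each state $a$ of $l$, it sets $q_l(a)$ to the largest integer power of two not exceeding $(\alpha(a)+1/N_l)/2$.*
3. *It makes $T$ independent draws. Each draw is $a$ with probability $q_l(a)$, and is blank with the remaining probability. It sends this **list** across $l$.*
4. *It multiplies its own table by*
$$w_l(s_l)=\frac{\text{number of draws equal to }s_l}{T\,q_l(s_l)},$$
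*and $l$ is added to $J$.*

Step 1 is exact, because an unlisted state of a thinned link has weight zero. Step 2 ensures
$$q_l(a)\ge\alpha(a)/4,\qquad q_l(a)\ge1/(4N).\tag{2}$$
Given the past, each $w_l(a)$ has expectation 1.

We generate draw $j$ as a fixed function of $q_l$ and a uniform *seed* $u_{l,j}$ of $\lceil\log4N\rceil$ bits. This is possible by (2). The seeds are sent across the link at the start, so either end can use them.

**Example 11** Consider the chain $1,2,3,4$. If only link $12$ has been thinned, the sections are $\{1,2\}$, $\{3\}$ and $\{4\}$. Agent 2 then uses the evidence of agent 1 in thinning link $23$. If only link $23$ has been thinned, all four agents are in $C(J)$, and each uses only its own table.

### 5.2 Plans and runs

A *plan* is a sequence of legal calls of **ThinLink** starting from $J=\emptyset$. It is *complete* if it thins all links. The set of plans depends only on the tree and its link sizes. There are $R\le n^n$ complete plans, which we put in a fixed order. There are at most $n^n$ incomplete plans, including the empty one.

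A plan can be run in two ways. A *free run* is as described above. A *forced run on* $(s,u)$ is given a state $s_l$ and $T-1$ seeds for each link. When $l$ is thinned, one draw is set to $s_l$, and the others are generated from the seeds. In either case $f^\sigma$ denotes the tables after running the plan $\sigma$ from $f$. For a complete plan, let $Z_\sigma(s,u)$ be the total after the forced run, and put
$$Z_{\min}(s,u)=\min_{\sigma\text{ complete}}Z_\sigma(s,u).$$

Suppose a free run has thinned $J$. A *selection* is a pair $(s,j)$, with $j\in\{1,\dots,T\}^J$, such that draw $j_l$ on $l$ equals $s_l$ for every $l\in J$. Define
$$\mathrm{mass}(s,j)=\frac{f(s)}{\prod_{l\in J}T\,q_l(s_l)}.$$
The masses of the selections with a given $s$ add up to $f^\sigma(s)$.

Let $u^{-j}$ be the seeds on $J$ with each $u_{l,j_l}$ deleted. For a selection $(s,j)$, the forced run of $\sigma$ on $(s,u^{-j})$ produces the same tables as the free run.

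**Operation 12 (ProposeSample)** *This operation returns a sample $s$ and a weight $Y$.*

1. *The root picks a complete plan $\sigma$ uniformly. The agents perform a free run of $\sigma$ and collect $Z(f^\sigma)$ at the root. If it is zero, they return $Y=0$ and no sample.*
2. *They choose a selection $(s,j)$ with probability proportional to its mass. To do so, they draw $s$ from $\pi_{f^\sigma}$ by an outward pass, and pick each $j_l$ uniformly among the draws equal to $s_l$. Both ends of $l$ learn $s_l$ and $j_l$.*
3. *For every complete plan $\tau$, they perform the forced run on $(s,u^{-j})$, starting again from $f$, and collect its total at the root.*
4. *The root sets $Y=R\,Z(f^\sigma)$ if $\sigma$ is the first plan with the least total, and $Y=0$ otherwise.*

**Operation 13 (CommunicateSample)** *The agents perform **ProposeSample** $m$ times independently. The root chooses one proposal with probability proportional to its weight, and announces its number. If all weights are zero, it announces failure.*

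## 6 Accuracy and Cost of the Operations

In Sections 6.1 and 6.2, the tables $f$ are fixed, with $Z=Z(f)>0$. We write $\mathbb E$ for expectation over free runs and the other random choices of the operations. We write $\mathbb E^*$ for expectation over forced runs, in which $s\sim\pi_f$ and the seeds $u$ are uniform and independent of $s$.

### 6.1 Free runs and forced runs

**Lemma 14 (Change of measure)** *Let a plan thin $J$, and let $\psi\ge0$ be a function of $s$ and of $T-1$ seeds on each link of $J$. Then*
$$\mathbb E\sum_{\text{selections }(s,j)}\mathrm{mass}(s,j)\,\psi(s,u^{-j})=Z\,\mathbb E^*\psi(s,u).$$

Proof:

Fix $s$, $j$ and $u^{-j}$. Let $q_l^*$ be the probabilities used in the forced run on $(s,u^{-j})$.

As long as each draw $j_l$ has equalled $s_l$, the free run agrees with this forced run. On the next link $l$, draw $j_l$ then equals $s_l$ with probability $q^*_l(s_l)$. Thus $(s,j)$ is a selection with probability $\prod_{l\in J}q_l^*(s_l)$, and in that case its mass is $f(s)/\prod_{l\in J}Tq_l^*(s_l)$.

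Its expected contribution is therefore $T^{-|J|}f(s)\psi(s,u^{-j})$. Average over $u^{-j}$, and sum over $s$ and the $T^{|J|}$ values of $j$. □

For an incomplete plan $\sigma$ that thins $J$, put $C_\sigma=C(J)$. Define
$$\Delta(f)=\sum_{\sigma\text{ incomplete}}\Gamma_{F(C_\sigma)}(f)^{1/|C_\sigma|}.$$

**Lemma 15 (A plan with a small total)** *For every $\lambda>0$,*
$$\mathbb E^*\min\Big\{1,\frac{Z_{\min}}{\lambda Z}\Big\}\le\frac{2^n}{\lambda}+\frac{4\Delta(f)}T.$$

Proof:

Fix an incomplete plan $\sigma$ that thins $J$, and let $k=|C_\sigma|$. Let $\rho_i$ be the ratios of Lemma 9 for the tables $f^\sigma$, the set $C_\sigma$ and the links $l(J,i)$. By Lemma 14, then Lemma 9, and then Hölder's inequality,
$$\begin{aligned}
Z\,\mathbb E^*\min_i\rho_i(s)&=\mathbb E\sum_{s:\,f^\sigma(s)>0}f^\sigma(s)\min_i\rho_i(s)\\
&\le\mathbb E\Big[Z(f^\sigma)^{1-1/k}\Big(\prod_i|f^\sigma_{K_i}|\Big)^{1/k}\Big]\\
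&\le\big(\mathbb E\,Z(f^\sigma)\big)^{1-1/k}\Big(\mathbb E\prod_i|f^\sigma_{K_i}|\Big)^{1/k}.
\end{aligned}$$
Both $Z(f)$ and $\prod_i|f_{K_i}|$ are linear in each table. A call of **ThinLink** changes one table and preserves its conditional expectation. The last two expectations therefore equal $Z$ and $\prod_i|f_{K_i}|$, and
$$\mathbb E^*\min_i\rho_i(s)\le\Gamma_{F(C_\sigma)}(f)^{1/k}.$$

In the forced run of $\sigma$, say that a next call at $i$ is *safe* if $\rho_i(s)\le T/4$. By Markov's inequality and a union bound, the probability that some incomplete plan has no safe next call is at most $4\Delta(f)/T$.

Now build a plan from $(s,u)$ by always making the first safe call, and stop if there is none. Let $X_t$ be the total after $t$ calls, or zero if the construction stopped earlier. Thus $X_0=Z$.

Condition on $s$, on the first $t$ calls, and on the seeds of the links they thinned. These determine the current distribution $\pi$ and the next link $l$, if there is one. The seeds of $l$ have not been examined and are still uniform. The call multiplies the total by
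$$\sum_a\pi(s_l=a)\,w_l(a).$$
The forced draw contributes $\pi(s_l)/(Tq_l(s_l))$ to this sum. By (2) and safety, this is at most 1. Each of the other $T-1$ draws contributes $1/T$ in expectation. Hence $\mathbb E^*X_{t+1}\le2\,\mathbb E^*X_t$, and $\mathbb E^*X_{n-1}\le2^nZ$.

If the construction completes a plan, then $Z_{\min}\le X_{n-1}$. Otherwise we bound the minimum in the statement by 1. □

### 6.2 Accuracy for given tables

**Proposition 16 (Accuracy)** *The output of **CommunicateSample** is within total variation distance*
$$\frac{(2n)^n}m+\frac{4\Delta(f)}T$$
*of $\pi_f$, where failure counts as a separate outcome.*

Proof:

Consider one call of **ProposeSample**. A plan $\sigma$ is chosen with probability $1/R$, and then a selection with probability $\mathrm{mass}(s,j)/Z(f^\sigma)$. A nonzero weight equals $R\,Z(f^\sigma)=R\,Z_{\min}(s,u^{-j})$, and cancels both denominators.

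Apply Lemma 14 to each $\sigma$, with the indicator that $\sigma$ is the first plan of least total. These indicators add up to 1. For every $\psi\ge0$ we obtain
$$\mathbb E[Y\psi(s,Y)]=Z\,\mathbb E^*\psi(s,RZ_{\min}).\tag{3}$$
In particular $\mathbb EY=Z$.

Let the proposals be $(s^1,Y^1),\dots,(s^m,Y^m)$. Fix a value $s'$, and take $0/0=0$. By symmetry, Jensen's inequality applied to $Y^2+\dots+Y^m$, and (3),
$$\begin{aligned}
\Pr(\text{output}=s')&=m\,\mathbb E\frac{Y^1\,\mathbf 1[s^1=s']}{Y^1+\dots+Y^m}\\
&\ge m\,\mathbb E\frac{Y^1\,\mathbf 1[s^1=s']}{Y^1+mZ}
=\mathbb E^*\frac{mZ\,\mathbf 1[s=s']}{RZ_{\min}+mZ}.
\end{aligned}$$
Since $\pi_f(s')=\mathbb E^*\mathbf 1[s=s']$, summing the deficits over $s'$ bounds the distance by
$$\mathbb E^*\frac{RZ_{\min}}{RZ_{\min}+mZ}\le\mathbb E^*\min\Big\{1,\frac{RZ_{\min}}{mZ}\Big\}.$$
Apply Lemma 15 with $\lambda=m/R$. □

### 6.3 The upper bound

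Proof of Theorem 6, part 1:

Set
$$T=\lceil24n^nD/\varepsilon\rceil,\qquad m=\lceil3(2n)^n/\varepsilon\rceil,\qquad b=\lceil\log(6nN^{2n}/\varepsilon)\rceil.$$
Let $g=g^e$ be the tables of Lemma 8. Each agent forms the integer table $f_i=\lfloor2^bg_i/|g_i|\rfloor$. The agents perform **CommunicateSample** on $f$. A returned sample has $f(s)>0$, hence $P(s,e)>0$, and they complete it by Lemma 8. On failure they output a fixed configuration.

*Error.* Put $\tilde g_i=2^{-b}|g_i|f_i$ and $\eta=1-Z(\tilde g)/Z(g)$. Since $0\le g_i-\tilde g_i\le2^{-b}|g_i|$, every $s$ satisfies
$$0\le g(s)-\tilde g(s)\le n2^{-b}\prod_i|g_i|.$$
There are at most $N^n$ values of $s$. Thus $\eta\le n2^{-b}N^n\Gamma_L(g)$, and Lemma 8 gives $\mathbb E_e\eta\le\varepsilon/6$.

Suppose $\eta\le1/2$. Then $\pi_g\ge(1-\eta)\pi_f$, so $\mathrm{TV}(\pi_f,\pi_g)\le\eta$. Also $\Gamma_F(f)=\Gamma_F(\tilde g)\le2\Gamma_F(g)$ for all $F$, so $\Delta(f)\le2\Delta(g)$. By Proposition 16, the distance from the posterior is at most
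$$2\eta+\frac{(2n)^n}m+\frac{8\Delta(g)}T.$$
This bound is trivially true when $\eta>1/2$. By (1), $\mathbb E_e\Delta(g^e)\le n^nD$. Each of the three terms therefore has expectation at most $\varepsilon/3$.

*Cost.* There are at most $m(R+1)$ runs. Each uses $O(n)$ passes over the tree, and each pass sends $O(nT)$ states, seeds, indices or table entries.

By (2), $Tw_l(a)$ is an integer not exceeding $4NT$. Every entry sent is thus a known power of $1/T$ times an integer not exceeding $N^n2^{bn}(4NT)^n$. Since $N\le D^2$, every item takes $n^{O(1)}\log(D/\varepsilon)$ bits, and no further rounding is needed. Multiplying these bounds gives the stated cost.

The $m$ proposals can proceed in parallel, as can the forced runs of one proposal. A pass takes $O(n)$ rounds, so $O(n^2)$ rounds suffice. □

## 7 A Prior with Strongly Dependent Subdomains

For the lower bound we need a prior under which independent samples of the subdomains in $C$ fit together with probability $O_n(1/W(C))$. When variables are shared in cycles, copying values from one variable to another is not enough. We use the zeros of a sum of local quadratic forms.

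This device goes back to Strassen [21]. Vrana and Christandl [22] used it on arbitrary hypergraphs to attain the global minimum cut. We need to attain all the cuts of a cut tree at once. Our rank argument is a form of the rubber band method of Linial, Lovász and Wigderson [16].

### 7.1 A local quadratic form

In the next lemma the variables are real, and the organization need not be connected.

**Lemma 17 (Local quadratic form)** *Let the agents be partitioned into sets $K_i\ni i$ $(i\in C)$, and let a tree on $C$ be given. For each of its links $l=ij$, let $S_l=\partial U_l$, where $U_l$ is the union of the sets on one side of $l$. Assume that $|S_l|\le|\partial U|$ whenever $U$ separates $i$ from $j$.*

*Then there is a positive semidefinite rational quadratic form $Q$ on $\mathbb R^V$ with these properties.*

1. *$Q$ is a sum of forms, each involving only the variables of one agent.*
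2. *The kernel of $Q$ projects onto $\mathbb R^{V_i}$ for each $i\in C$.*
3. *The kernel has dimension $\sum_{i\in C}|V_i|-\sum_l|S_l|$.*

Proof:

For $i\in C$, let $B_i$ be the union of the sets $V_a$ with $a\in K_i$ and the sets $S_l$ with $l$ at $i$. As in Lemma 8, the $B_i$ form a junction tree with sepsets $S_l$. Let $G_i$ be the graph on $B_i$ obtained by making each of these sets a clique.

*Disjoint paths.* We claim that, for each link $l=ij$, the graph $G_i$ has $|S_l|$ disjoint paths from $S_l$ to $V_i$. Otherwise Menger's theorem gives a set $X$ with $|X|<|S_l|$ that meets every such path. Let $A$ be the set of nodes reachable from $V_i\setminus X$ in $G_i-X$. Then $A\cap S_l=\emptyset$, and any clique that meets $A$ lies in $A\cup X$.

Assign to each agent $a$ a clique: $V_a$ if $a\in K_i$, and $S_{l'}$ if $a$ lies beyond the link $l'$ at $i$. Let $U$ consist of $i$ and the agents whose cliques meet $A$. Then $j\notin U$.

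Suppose $v$ is held by $a\in U$ and by $a'\notin U$. These two agents do not lie beyond the same link, so $v$ belongs to the cliques of both. The first clique lies in $A\cup X$, and the second misses $A$. Hence $v\in X$. Thus $|\partial U|\le|X|<|S_l|$, contrary to the assumption.

*Choice of forms.* Take as parameters a quadratic form $p_a$ on $V_a$ for each agent, a form $r_l$ on $S_l$ for each link, and a diagonal form $\delta_i$ on $B_i$ for each $i\in C$. Put
$$M_i=\delta_i+\sum_{a\in K_i}p_a+\sum_{l\text{ at }i}\pm r_l,$$
where $r_l$ has opposite signs at its two ends. For any one $i$, as the parameters vary, $M_i$ ranges over all symmetric matrices on $B_i$ whose off-diagonal entries are supported on $G_i$.

Write $I=B_i\setminus V_i$. When the block $M_i[I,I]$ is invertible, define $H_i:\mathbb R^{V_i}\to\mathbb R^{B_i}$ by
$$H_iy=\big(y,\ -M_i[I,I]^{-1}M_i[I,V_i]\,y\big).$$
This is the extension $x$ of $y$ for which $M_ix$ vanishes on $I$. We want the following condition for every $i$ and every link $l$ at $i$:
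$$y\mapsto(H_iy)_{S_l}\ \text{ maps onto }\mathbb R^{S_l}.\tag{4}$$

Fix $i$ and $l$. Take the disjoint paths above, each ending at its first node in $V_i$. Choose parameters so that $M_i$ is the identity plus the Laplacian of the union of the paths. The paths are then separate blocks of $M_i$.

On a path with at least one edge, with values $x_0,\dots,x_p$ from $S_l$ to $V_i$, the extension satisfies $x_1=2x_0$ and $x_{t+1}=3x_t-x_{t-1}$ for $0<t<p$. So $x_0$ is a fixed nonzero multiple of $x_p$. This is also true for a path of one node. Hence (4) holds for this choice.

It follows that some minor of the map in (4) is a rational function of the parameters that is not identically zero. The parameters for which all $M_i$ are positive definite form an open set. It is nonempty, since we may take each $\delta_i$ to be the identity and the other forms to be zero. Choose a rational point of this set at which none of the finitely many minors vanishes. Then (4) holds for all $i$ and $l$.

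*The form $Q$.* For $x\in\mathbb R^{B_i}$, put
$$Q_i(x)=M_i(x)-M_i(H_ix_{V_i})=M_i(x-H_ix_{V_i}).$$
The two expressions agree because $x-H_ix_{V_i}$ is supported on $I$, where $M_iH_ix_{V_i}$ vanishes. Thus $Q_i$ is positive semidefinite, and its kernel is the image of $H_i$.

Let $Q=\sum_iQ_i$. The forms $r_l$ cancel. Each remaining term involves one variable or the variables of one agent, which is property 1.

A vector is in the kernel of $Q$ exactly when its restriction to each $B_i$ is in the image of $H_i$. To construct all such vectors, start at any $i\in C$, choose $x_{V_i}$ freely, and move outward in the tree. On reaching $j$ through a link $l$, we must choose $x_{V_j}$ so that $H_jx_{V_j}$ has the values already fixed on $S_l$. By (4), the choices form a nonempty affine space of dimension $|V_j|-|S_l|$. Properties 2 and 3 follow. □

### 7.2 Variables with finitely many values

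Merge variables that have the same holders into one variable. This changes neither the models nor the numbers $N(U)$, and it leaves fewer than $2^n$ variables.

**Lemma 18 (Dependent prior)** *There is a constant $\beta_n\ge1$, depending only on $n$, with the following property. For every $C$ with $|C|\ge2$ there are sets $\mathcal X_v$ with $|\mathcal X_v|\le d_v/2$, and a function $Q\ge0$ on $\prod_v\mathcal X_v$, such that:*

1. *$Q$ is a sum of functions, each involving only the variables of one agent.*
2. *The zero set $\Omega$ of $Q$ is nonempty. If $\mu$ is uniform on $\Omega$ and $\mu_i$ is its marginal on $V_i$, then*
$$|\Omega|\prod_{i\in C}\max_y\mu_i(y)\le\frac{\beta_n}{W(C)}.$$

Proof:

Take the sections of Lemma 7 and the tree that they define on $C$. For $\nu\in\mathbb R^V$, write $\nu(S)=\sum_{v\in S}\nu_v$. Consider the cone of vectors $\nu\ge0$ such that $\nu(S_l)\le\nu(\partial U)$ for every link $l=ij$ of this tree and every $U$ separating $i$ from $j$.

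This is a rational polyhedral cone, so it is generated by finitely many nonnegative integer vectors $\nu^1,\dots,\nu^p$. It depends only on the holders of the variables, the sections and the tree. For a given $n$ there are finitely many such structures. We fix the choices below once for each structure, so that all constants depend only on $n$.

By Lemma 7, the vector $(\log d_v)$ lies in the cone. Write it as $\sum_rc_r\nu^r$ with $c_r\ge0$.

Fix a generator $\nu$, and replace each variable $v$ by $\nu_v$ real variables with the same holders. Lemma 17 applies. It gives a form whose kernel has dimension
$$\kappa=\sum_{i\in C}\nu(V_i)-\sum_l\nu(S_l).$$
For an odd integer $h\ge1$, restrict each coordinate to the $h$ integers of least absolute value.

An affine space of dimension $a$ contains at most $h^a$ such points, since some $a$ coordinates determine the rest. The kernel has an integer basis and contains 0, so it contains at least $c'h^\kappa$ such points, for a constant $c'>0$. By property 2 of Lemma 17, at most $h^{\kappa-\nu(V_i)}$ of them have given values on the variables of agent $i$. For this form, the left side of the required inequality is therefore at most
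$$h^\kappa\prod_{i\in C}\frac{h^{-\nu(V_i)}}{c'}=O_n\big(h^{-\sum_l\nu(S_l)}\big).\tag{5}$$

For the generator $\nu^r$, let $h_r$ be the largest odd integer not exceeding $\max\{1,2^{c_r-1}\}$. Then $2^{c_r}/6\le h_r\le2^{c_r}$. Let a value of $v$ consist of its coordinates in all $p$ constructions, and let $Q$ be the sum of the $p$ forms.

We have $|\mathcal X_v|=\prod_rh_r^{\nu_v^r}$. Either this product is 1, or some $r$ with $\nu_v^r\ge1$ has $1<h_r\le2^{c_r-1}$. In both cases $|\mathcal X_v|\le d_v/2$.

The zero set of $Q$ is the product of the $p$ zero sets, so the bounds (5) multiply. Their product is
$$O_n\Big(2^{-\sum_rc_r\sum_l\nu^r(S_l)}\Big)=O_n\Big(1\Big/\prod_{l\in F(C)}N_l\Big)=O_n(1/W(C)).\qquad\square$$

## 8 Communication That No Protocol Can Avoid

We use the following known result.

**Theorem 19 (Unique disjointness [4, 9])** *Each of $k\ge2$ players holds a subset of $\{1,\dots,t\}$. Either the sets are pairwise disjoint, or one element belongs to all of them and they are otherwise pairwise disjoint. A randomized broadcast protocol that announces the correct case with probability at least $2/3$ on every such input sends $\Omega_k(t)$ bits, even with shared randomness.*

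The cited bounds are stated for private randomness and a small constant error. Repetition reduces the error, and Newman's theorem [17] removes shared randomness at an additive cost of $O(\log kt)$ bits.

We reduce this problem to detecting a planted configuration. Rashtchian et al. [19] give reductions of this kind for other planted problems.

Proof of Theorem 6, part 2:

Choose $C$ with $W(C)^{1/k}=D$, where $k=|C|$. Take $Q$, $\Omega$ and $\mu$ from Lemma 18, and put
$$t=\big\lfloor(W(C)/(100\beta_n))^{1/k}\big\rfloor.$$
If $t=0$, then $D<100\beta_n$, and the claim is trivial for small $\gamma_n$. Otherwise $t\ge D/(200\beta_n)$.

*The model.* Since $2|\mathcal X_v|\le d_v$, each variable can encode a bit together with an element $z_v\in\mathcal X_v$. Each agent gives weight zero to unused values, and requires the bits of all its variables to be equal. By connectedness, all variables carry the same uniform bit $\theta$.

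Independently of $\theta$, let $z$ have probability proportional to $\exp(-\lambda Q(z))$. This is a product of local factors. Choose $\lambda$ so large that the law of $z$ is within total variation distance $1/100$ of $\mu$.

Agents outside $C$ observe nothing. Each agent $i\in C$ observes a sequence of $t$ independent draws from $\mu_i$, except that, if $\theta=1$, a uniformly chosen entry is overwritten with $z_{V_i}$. The agents' draws and positions are independent. This is a model in the sense of Definition 1.

Let the *ideal* distribution be the one in which $z$ has law exactly $\mu$. It is within distance $1/100$ of the model.

*The evidence nearly determines $\theta$.* Consider the test that accepts if some $z'\in\Omega$ has $z'_{V_i}$ in the sequence of every $i\in C$. Under the ideal distribution, it always accepts when $\theta=1$. When $\theta=0$, it accepts with probability at most
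$$|\Omega|\prod_{i\in C}\big(t\max_y\mu_i(y)\big)\le\frac{t^k\beta_n}{W(C)}\le\frac1{100}.$$
In the model, the test therefore errs with probability at most $3/200$. Writing $p=P(\theta=1\mid e)$, we obtain $\mathbb E\min\{p,1-p\}\le3/200$, and so
$$\mathbb E|p-\theta|=\mathbb E\,2p(1-p)\le3/100.$$

Either kind of protocol in the theorem now lets an agent guess $\theta$ with error probability at most $0.13$. The agent reads the bit from its sample, or guesses 1 with probability $\hat p$. Under the ideal distribution the error is at most $0.14$. It is thus at most $0.28$ given either value of $\theta$.

*The reduction.* Let the members of $C$ hold an instance of Theorem 19. Each pads its set to size $t$ with elements from a pool of its own, the pools being disjoint. With shared randomness, they attach an independent sample $z^a\sim\mu$ to every element $a$, including the pool elements. Player $i$ takes as evidence the values $z^a_{V_i}$ of its $t$ elements, in a uniformly random order.

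If the sets are pairwise disjoint, the evidence has exactly the ideal law given $\theta=0$. If they have one common element, it has exactly the ideal law given $\theta=1$.

The players run the protocol, simulating the agents outside $C$ with shared randomness, and announce the guess with one more bit. This solves every instance with error at most $0.28$. By Theorem 19, the cost plus one is $\Omega_k(t)=\Omega_n(D)$. □

## 9 When the Saving Disappears

The saving in Theorem 6 cannot be obtained by re-encoding the messages of **CommunicateBelief**. Nor can it be obtained on all evidence. Both facts follow from standard hard problems, the first from the index problem [13].

**Proposition 20 (Limits of the saving)** *Let an organization have a hypertree whose largest interface has size $N\ge4$. For each of the following classes there is a model on which every sampling protocol in the class costs $\Omega(N)$:*

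1. *protocols with error at most $1/10$ that consist of one inward pass followed by one outward pass on the hypertree, from any root;*
2. *protocols whose output is within distance $1/10$ of the posterior for every $e$ with $P(e)>0$.*

Proof:

Let $l=ij$ be a link with $N_l=N$. Variables outside $S_l$ are constant, and only $i$ and $j$ have evidence.

For the first class, put $t=\lfloor N/4\rfloor$. Let the interface encode a uniform triple $(o,a,\theta)\in\{i,j\}\times\{1,\dots,t\}\times\{0,1\}$. Agent $o$ observes $o$ and a string $z\in\{0,1\}^t$ that is uniform subject to $z_a=\theta$. The other agent observes $(o,a)$. The evidence determines $\theta$.

By symmetry, suppose $i$ is the parent of $j$, and condition on $o=j$. Then $z$ and $a$ are independent and uniform, and agent $i$ outputs $z_a$ with error at most $1/5$. All that it learns about $z$ comes from the inward message of $j$, which does not depend on $a$. By Fano's inequality and the independence of the bits of $z$, that message carries at least $(1-h_2(1/5))t$ bits of information, where $h_2$ is the binary entropy.

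For the second class, number the states $0,\dots,N-1$. Give state 0 probability $1/(100N)$, and make the other states equally likely. Given the state, $i$ and $j$ observe independent uniform subsets of $\{1,\dots,N-1\}$, each conditioned to contain the state if it is nonzero.

Every pair of subsets has positive probability. The posterior of state 0 is 1 if the subsets are disjoint, and is below $1/100$ otherwise. The protocol therefore decides disjointness, and Theorem 19 applies with $k=2$. □

## 10 Discussion

### 10.1 Tree structure and off-line time

The framework of [23] makes two choices: communication follows a tree, and messages are beliefs on interfaces. For a fixed number of agents and evidence drawn from the model, Theorem 6 separates them. Broadcasting among all agents gains at most a logarithmic factor over a cut tree, in the worst case over models. Full tables, on the other hand, exceed the necessary cost by a factor of order at least $N^{1/n}/\log N$. When no hypertree exists, using a cut tree may require an agent to relay variables that it does not hold.

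Suppose that each channel carries bits at a fixed rate and that local computation is ignored. The duration of a communication and the number of bits then differ by a factor depending only on $n$. Under these assumptions the cut density also governs the least absolute off-line time, in the sense of [23], up to the same logarithmic factor.

### 10.2 Relation to other work

Sampling has been studied in MSBNs before, as distributed forward sampling [24] and as importance sampling within a subnet [11]. Those studies compare and design inference methods, whereas our concern is the least possible communication.

Langberg et al. [14] bound the rounds needed to evaluate sum-product queries on a network. Their inputs are worst-case, and their bounds are stated in terms of the sizes of the tables. Aaronson [1] shows that two Bayesian agents can approximately agree on a query with a number of bits independent of the model. The value agreed upon need not be close to the posterior given all the evidence, which is what we require.

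Dershowitz, Oshman and Roth [6] found the exponent $1-1/n$ for disjointness under product distributions. Their bounds are much sharper than ours in their dependence on $n$. What is added here is that a saving of this kind is available for posterior inference in every model, and that its size for every organization is given by the cut density.

### 10.3 Limits of the result

The factor $n^{O(n)}$ comes from enumerating plans, and we have not estimated $\gamma_n$. The theorem thus concerns a few large agents with wide interfaces, and makes no claim about practical speed. Whether the overhead can be made polynomial in $n$, and whether the logarithm can be removed, remain open.

The lower bound is for the worst model of an organization, with no restriction on the size of the evidence. Sparse subnets, such as those exploited by linkages in [23], may allow much less communication. For organizations without a hypertree, our hard model is a Markov network. We have not determined the cost when such an organization is restricted to directed models.
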